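\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{notation}[thm]{Notation}
\newtheorem{assumption}[thm]{Assumption}
\newtheorem{rem}[thm]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{Kalman Filtering with a Random Measurement Equation:\\
An Elementary Proof of the Marelli--Sui--Rohr--Fu Stability Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Marelli, Sui, Rohr and Fu determined, except in a critical case, when a Kalman filter is stable if its measurement matrix and noise covariance are drawn at random from a finite set. Their proof relies on theorems about the zeros of linear recurrences and on the spectral theory of positive operators. We give a short proof based on the optimality of the Kalman filter, linear algebra and a union bound. As in their theorem, the system matrix is arbitrary, and the measurement equation is driven by a cyclostationary hidden Markov model whose state can raise the probability of future events by at most a constant factor. Their second hypothesis, a spectral one, is not needed. Stability means, as in their work, that the asymptotic expected error covariance is bounded uniformly in the initial covariance. Our proof also shows that the critical case is unstable in this sense.
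\end{abstract}

\section{Introduction}

An estimator that receives its data through a network cannot count on every measurement. Packets are dropped, and sensors have to take turns on a shared channel. The error covariance of the Kalman filter is then a random matrix, and a basic question is whether its mean stays bounded. The answers in the literature are best sorted by the model adopted for the losses.

For independent and identically distributed losses, Sinopoli \emph{et al.}~\cite{sinopoli} proved that a critical arrival probability separates stability from instability, and gave bounds on it. Park and Sahai~\cite{park} characterized this probability, also for non-diagonalizable systems. They showed that it is governed by what they call eigenvalue cycles, which are groups of eigenvalues whose ratios are roots of unity.

For Markovian losses, Huang and Dey~\cite{huang} gave sufficient conditions for stability of the peak covariance. Sharp conditions were obtained in~\cite{you} for second order systems and in~\cite{mo} for non-degenerate ones. Rohr, Marelli and Fu~\cite{rohr} treated finite state Markov channels with any diagonalizable system matrix.

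Marelli, Sui, Rohr and Fu~\cite{msrf} allowed an arbitrary system matrix, and replaced packet losses by a finite-valued random measurement equation with cyclostationary statistics. They split the system into blocks, again by grouping eigenvalues whose ratios are roots of unity. Block $k$ has a growth rate $|\alpha_k|$, and the probability that it remains unobservable for a long time has an exponential rate $\Phi_k$. Under two assumptions on the statistics, their theorem says that the filter is stable if $\max_k|\alpha_k|^2\Phi_k<1$ and unstable if $\max_k|\alpha_k|^2\Phi_k>1$.

The difficulty lies in the first statement. Every block may be observable on its own while the whole system is not, because the outputs of different blocks can cancel. In~\cite{msrf}, these cancellations are controlled using the Skolem--Mahler--Lech theorem~\cite{lech}, a theorem of Evertse, Schlickewei and Schmidt~\cite{ess}, and almost periodic functions. This leads to a stronger rank condition, whose failure rate must then be shown to equal $\Phi_k$. That is done with Perron--Frobenius theory on a Banach lattice of measures, and it is the reason for the second assumption. We know of no other proof in this generality.

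The purpose of this paper is to prove the theorem without any of these tools. Our treatment differs from that of~\cite{msrf} in three respects:
\begin{description}
\item[Cancellations:] we show only that they occur at $o(T)$ of the first $T$ instants. This follows from an induction on the dimension of a subspace, and requires no number theory.
\item[Probabilities:] if time is cut into windows of fixed length, almost every window is free of cancellations. A union bound over the windows then gives the rate $\Phi_k$. No operators are involved, and the second assumption of~\cite{msrf} is dropped.
\item[Critical case:] we bound the covariance from both sides by a single submultiplicative scalar. For the stability notion of~\cite{msrf}, this also decides the case $\max_k|\alpha_k|^2\Phi_k=1$.
\end{description}

Two ingredients are borrowed, although we prove both in full. The induction adapts an argument of Bell, Ghioca and Tucker~\cite[Proposition~3.1]{bgt} on the returns of an orbit to a closed set; see~\cite{petsche} for an independent approach to that problem. The covariance bounds, and the affine recursion that ends the proof, are streamlined forms of those in~\cite{rohr,msrf}. The new observation is that a density-zero estimate is enough, once it is combined with a standard blocking argument.

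Section~\ref{sec:prelim} collects notation and textbook facts, and Section~\ref{sec:problem} describes the model. Theorem~\ref{thm:main} is stated in Section~\ref{sec:main}, and its hypothesis is discussed in Section~\ref{sec:about}. The proof is in Section~\ref{sec:proof}, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}\label{sec:prelim}

\begin{notation}
We write $\mathbb{N}=\{1,2,\dots\}$. Vectors carry the Euclidean norm and matrices the induced norm. For a matrix $M$, the symbols $M^*$ and $M^\dagger$ stand for its conjugate transpose and its Moore--Penrose inverse, while $M^T$ is always the $T$-th power. Hermitian matrices are compared in the positive semidefinite order, and $\lambda_{\min}$ denotes the least eigenvalue.
\end{notation}

We need three facts about matrices.
\begin{enumerate}
\item[(F1)] Gelfand's formula: $\|M^T\|^{1/T}$ tends to the spectral radius of $M$ as $T\to\infty$.
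\item[(F2)] A random $n\times n$ matrix $X\ge0$ satisfies $\|\E X\|\le\E\|X\|\le\operatorname{Tr}\E X\le n\|\E X\|$.
\item[(F3)] If $M_1$ and $M_2$ have no common eigenvalue, then $\operatorname{diag}(I,0)$ is a polynomial in $\operatorname{diag}(M_1,M_2)$. Indeed, their characteristic polynomials $\chi_1,\chi_2$ are coprime, so $r_1\chi_1+r_2\chi_2=1$ for some polynomials $r_1,r_2$. By the Cayley--Hamilton theorem, $r_2\chi_2$ is the required polynomial.
\end{enumerate}

\section{Problem formulation}\label{sec:problem}

The setting is that of~\cite{msrf}. The state $x_t\in\mathbb{C}^n$ and the measurement $y_t\in\mathbb{C}^p$ obey
\begin{equation}\label{eq:system}
x_{t+1}=Ax_t+w_t,\qquad y_t=C_tx_t+v_t,
\end{equation}
with $A$ in Jordan form. The pair $\gamma_t=(C_t,R_t)$ takes values in a finite set $\mathcal{A}=\mathcal{C}\times\mathcal{R}$. It is given by $\gamma_t=h(\varrho_t)$, where $h$ is measurable and $\varrho_t$, $t\in\mathbb{Z}$, is a Markov chain on an arbitrary measurable space. Given this chain, the initial state and the noises are independent, zero-mean, circularly-symmetric Gaussian vectors. The covariance of $w_t$ is $Q\ge0$ and that of $v_t$ is $R_t\ge0$. We put $\Gamma_{t,T}=(\gamma_t,\dots,\gamma_{t+T-1})$.

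The filter knows the past pairs $\gamma_s$. Its prediction error covariance evolves as $P_{t+1}=\psi_{\gamma_t}(P_t)$, where
\[
\psi_{(C,R)}(P)=APA^*+Q-APC^*(CPC^*+R)^\dagger CPA^*.
\]
Started from $P$ at time $t$, it therefore equals
\[
\Psi(P,\Gamma_{t,T})=\psi_{\gamma_{t+T-1}}\circ\cdots\circ\psi_{\gamma_t}(P)
\]
at time $t+T$.

\begin{defn}\label{def:G}
The filter is \emph{stable} if
\[
G=\sup_{t\in\mathbb{Z},\;P\ge0}\ \limsup_{T\to\infty}\big\|\E\,\Psi(P,\Gamma_{t,T})\big\|
\]
is finite.
\end{defn}

\section{Main result}\label{sec:main}

We first recall the blocks in terms of which the theorem is phrased.

\begin{defn}
Call two complex numbers equivalent if their $N$-th powers agree for some $N\in\mathbb{N}$. Grouping the Jordan blocks of $A$ by the equivalence class of their eigenvalues gives
\[
A=\operatorname{diag}(A_1,\dots,A_K),\qquad C_t=[C_{t,1},\dots,C_{t,K}].
\]
These groups are the \emph{finite multiplicative order blocks} of~\cite{msrf}. We let $\alpha_k$ be any number equivalent to the eigenvalues of $A_k$.
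\end{defn}

Two properties are immediate from the definition.
\begin{enumerate}
\item[(B1)] Every eigenvalue of $A_k$ has modulus $|\alpha_k|$.
\item[(B2)] If $k\ne l$ and $d\in\mathbb{N}$, then $A_k^d$ and $A_l^d$ have no common eigenvalue.
\end{enumerate}
The observability matrices of the system and of its $k$-th block are
\[
O(\Gamma_{t,T})=\begin{bmatrix}C_t\\ C_{t+1}A\\ \vdots\\ C_{t+T-1}A^{T-1}\end{bmatrix},
\qquad
O_k(\Gamma_{t,T})=\begin{bmatrix}C_{t,k}\\ C_{t+1,k}A_k\\ \vdots\\ C_{t+T-1,k}A_k^{T-1}\end{bmatrix}.
\]

\begin{defn}
We denote by $\mathcal{N}_k^{t,T}$ the event that $O_k(\Gamma_{t,T})$ has a nonzero kernel, i.e., lacks full column rank.
\end{defn}

Our only hypothesis is the first of the two made in~\cite{msrf}.

\begin{assumption}\label{ass}
The transition kernels of the chain and the laws of the $\varrho_t$ are periodic in $t$, with period $\tau\in\mathbb{N}$. Moreover, there is $\zeta<\infty$ such that, for all $0\le t<\tau$, $T\in\mathbb{N}$ and $\Gamma\in\mathcal{A}^T$,
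\begin{equation}\label{eq:zeta}
\Prob(\Gamma_{t,T}=\Gamma\mid\varrho_{t-1})\le\zeta\,\Prob(\Gamma_{t,T}=\Gamma)\quad\text{almost surely.}
\end{equation}
\end{assumption}

\begin{thm}\label{thm:main}
Let the system~\eqref{eq:system} satisfy Assumption~\ref{ass}, and put
\[
\Phi_k=\max_{0\le t<\tau}\ \limsup_{T\to\infty}\Prob\big(\mathcal{N}_k^{t,T}\big)^{1/T}.
\]
Then $G<\infty$ if and only if
\begin{equation}\label{eq:cond}
|\alpha_k|^2\Phi_k<1\quad\text{for every }k=1,\dots,K.
\end{equation}
\end{thm}

\begin{rem}
Theorem~\ref{thm:main} contains both assertions of the main theorem of~\cite{msrf}. It also gives $G=\infty$ when $\max_k|\alpha_k|^2\Phi_k=1$, which is left open there. In that case the supremum over $P$ in Definition~\ref{def:G} matters. For the scalar system with $A=1$, $C_t=0$ and $Q=0$, we have $\Psi(P,\Gamma_{t,T})=P$. Each trajectory is bounded, and yet $G=\infty$.
\end{rem}

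\section{About Assumption~\ref{ass}}\label{sec:about}

In~\cite{msrf}, $\zeta$ is defined as the supremum of the ratio of the two probabilities in~\eqref{eq:zeta}, over the possible values of $\varrho_{t-1}$ and the sequences $\Gamma$ of positive probability. Its finiteness gives~\eqref{eq:zeta}, since a sequence of probability zero almost surely has conditional probability zero. Taking expectations in~\eqref{eq:zeta} shows that $\zeta\ge1$.

By periodicity, a shift by $\tau$ does not change the law of the chain. Hence~\eqref{eq:zeta} holds for every $t\in\mathbb{Z}$, and all maxima over $0\le t<\tau$ below are also maxima over $t\in\mathbb{Z}$. Apart from this periodicity, we use the assumption only through the next lemma.

\begin{lem}\label{lem:decouple}
Let Assumption~\ref{ass} hold. If $X\ge0$ is a function of finitely many $\gamma_s$ with $s<t$, and $Y\ge0$ is a function of $\Gamma_{t,T}$, then
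\[
\E(XY)\le\zeta\,\E(X)\,\E(Y).
\]
\end{lem}

\begin{proof}
The Markov property and~\eqref{eq:zeta} give $\E(Y\mid\varrho_s,\,s<t)=\E(Y\mid\varrho_{t-1})\le\zeta\,\E(Y)$. Multiply by $X$ and take expectations.
\end{proof}

\section{Proof of the main result}\label{sec:proof}

Section~\ref{sec:lemmas} contains two deterministic lemmas. Necessity of~\eqref{eq:cond} is proved in Section~\ref{sec:nec} and sufficiency in Section~\ref{sec:suff}. Assumption~\ref{ass} is in force throughout.

\begin{notation}
For $u\in\mathbb{C}^n$, let $u_k$ be its component in the $k$-th block. Let $\Pi_k$ be the projector that keeps this component and sets the others to zero. Put
\[
\mathcal{K}_{t,T}=\ker O(\Gamma_{t,T}),\qquad
g_{t,T}=\max\big\{\|A^Tu\|^2:u\in\mathcal{K}_{t,T},\ \|u\|\le1\big\}.
\]
Thus $g_{t,T}$ measures how much a state can grow in $T$ steps without being seen. Finally, let
\[
a_T=\max_{0\le t<\tau}\E(g_{t,T}),\qquad
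\pi_{k,T}=\max_{0\le t<\tau}\Prob\big(\mathcal{N}_k^{t,T}\big).
\]
A finite maximum commutes with $\limsup$, so $\Phi_k=\limsup_{T\to\infty}\pi_{k,T}^{1/T}$.
\end{notation}

\subsection{Preliminary results}\label{sec:lemmas}

\subsubsection{Bounds on the error covariance}

The first lemma is a variant of~\cite[Lemmas~20 and~21]{rohr}.

\begin{lem}\label{lem:bounds}
For each $T\in\mathbb{N}$ there is a constant $l_T<\infty$ such that, for all $t$, all $P\ge0$ and all values of $\Gamma_{t,T}$,
\[
g_{t,T}\,\lambda_{\min}(P)\le\|\Psi(P,\Gamma_{t,T})\|\le g_{t,T}\,\|P\|+l_T.
\]
\end{lem}

\begin{proof}
Fix $\Gamma_{t,T}=\Gamma$, write $O=O(\Gamma)$, and start the system at time $t$ from a state of covariance $P$. Let $z$ be the stacked vector of $y_t,\dots,y_{t+T-1}$. The differences $z-Ox_t$ and $x_{t+T}-A^Tx_t$ involve only the noises. Hence, for any matrix $L$, the error $x_{t+T}-Lz$ has covariance
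\begin{equation}\label{eq:cov}
(A^T-LO)\,P\,(A^T-LO)^*+W(L,\Gamma),
\end{equation}
where $W(L,\Gamma)\ge0$ depends on neither $P$ nor $t$. The Kalman filter is the linear minimum variance estimator~\cite[Chapter~5]{anderson}. This means that $\Psi(P,\Gamma)$ is at most~\eqref{eq:cov} for every $L$, and equals it for some $L$.

For every $L$, the matrix $A^T-LO$ agrees with $A^T$ on $\ker O$, so $\|A^T-LO\|^2\ge g_{t,T}$. Applied to the optimal $L$, this gives the lower bound.

For $L=A^TO^\dagger$ we have $A^T-LO=A^T(I-O^\dagger O)$. Since $I-O^\dagger O$ is the orthogonal projector onto $\ker O$, this matrix has squared norm $g_{t,T}$. The upper bound follows, with $l_T$ the maximum of $\|W(A^TO(\Gamma)^\dagger,\Gamma)\|$ over the finite set $\mathcal{A}^T$.
\end{proof}

\subsubsection{A bound on the number of cancellations between blocks}

Suppose that $CA^su=0$ but $C\Pi_kA^su\ne0$. Then block $k$ produces a nonzero output at time $s$, and the other blocks cancel it. The next lemma, applied to $V=\ker C$, shows that such times are rare, uniformly in $u$. The descent from $V$ to $V_d$ in its proof is the idea taken from~\cite{bgt}.

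\begin{lem}\label{lem:rare}
Fix $k$. For a subspace $V\subseteq\mathbb{C}^n$, let
\[
\nu_T(V)=\max_{u\in\mathbb{C}^n}\#\big\{0\le s<T:\ A^su\in V,\ \Pi_kA^su\notin V\big\}.
\]
Then $\nu_T(V)/T\to0$ as $T\to\infty$.
\end{lem}

\begin{proof}
We argue by induction on $\dim V$, and distinguish two cases.

1) Suppose that $A^dV\subseteq V$ for some $d\in\mathbb{N}$. This includes the case $V=\{0\}$. By (B2) and (F3), $\Pi_k$ is a polynomial in $A^d$. Hence $\Pi_kV\subseteq V$, and $\nu_T(V)=0$.

2) Otherwise, $V_d=\{x\in V:A^dx\in V\}$ is a proper subspace of $V$ for every $d\in\mathbb{N}$. Fix $u\in\mathbb{C}^n$ and $H\in\mathbb{N}$, and let $\mathcal{S}$ be the set of times counted for this $u$.

If both $s$ and $s+d$ lie in $\mathcal{S}$, then $A^su\in V_d$, while $\Pi_kA^su$ lies outside $V$ and therefore outside $V_d$. So, for each $d$, there are at most $\nu_T(V_d)$ such $s$. The elements $s\in\mathcal{S}$ for which none of $s+1,\dots,s+H$ lies in $\mathcal{S}$ are more than $H$ apart, so there are at most $T/H+1$ of them. Thus
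\[
\nu_T(V)\le\frac{T}{H}+1+\sum_{d=1}^{H}\nu_T(V_d).
\]
The induction hypothesis gives $\limsup_{T\to\infty}\nu_T(V)/T\le1/H$, and $H$ is arbitrary.
\end{proof}

\subsection{Proof of the necessary condition}\label{sec:nec}

Suppose that $G<\infty$. By (F2) and Lemma~\ref{lem:bounds} with $P=cI$,
\[
c\,\limsup_{T\to\infty}\E(g_{t,T})\le nG\quad\text{for all }t\text{ and all }c>0.
\]
Hence $a_T\to0$, and we can fix $S\in\mathbb{N}$ with $\zeta a_S<1$.

If $u\in\mathcal{K}_{t,T+S}$, then $u\in\mathcal{K}_{t,T}$ and $A^Tu\in\mathcal{K}_{t+T,S}$. It follows that $g_{t,T+S}\le g_{t,T}\,g_{t+T,S}$. Lemma~\ref{lem:decouple} then gives $a_{T+S}\le\zeta a_S\,a_T$ for every $T$, and so
\begin{equation}\label{eq:decay}
\limsup_{T\to\infty}a_T^{1/T}\le(\zeta a_S)^{1/S}<1.
\end{equation}

Now fix $k$. If $\alpha_k=0$ there is nothing to prove, so let $A_k$ be invertible. On the event $\mathcal{N}_k^{t,T}$, take a unit vector in $\ker O_k(\Gamma_{t,T})$ and extend it by zeros. The resulting vector lies in $\mathcal{K}_{t,T}$, which shows that $g_{t,T}\ge\|A_k^{-T}\|^{-2}$ on this event. Therefore
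\[
a_T\ge\|A_k^{-T}\|^{-2}\,\pi_{k,T}.
\]
By (B1) and (F1), $\|A_k^{-T}\|^{-2/T}\to|\alpha_k|^2$. Taking $T$-th roots and using~\eqref{eq:decay}, we obtain $|\alpha_k|^2\Phi_k<1$. \qed

\subsection{Proof of the sufficient condition}\label{sec:suff}

\subsubsection{First step}

Let $\mathcal{M}_k^{t,T}$ be the event that some $u\in\mathcal{K}_{t,T}$ has $u_k\ne0$. It contains $\mathcal{N}_k^{t,T}$, and cancellations can make it larger. We show that they do not increase its exponential rate.

\begin{lem}\label{lem:rate}
Under Assumption~\ref{ass}, if $\alpha_k\ne0$, then for every $t$,
\[
\limsup_{T\to\infty}\Prob\big(\mathcal{M}_k^{t,T}\big)^{1/T}\le\Phi_k.
\]
\end{lem}

\begin{proof}
Let $e_T=\sum_{C\in\mathcal{C}}\nu_T(\ker C)$. This integer is deterministic, and $e_T/T\to0$ by Lemma~\ref{lem:rare}. Fix $S\in\mathbb{N}$, put $m=\lfloor T/S\rfloor$, and take $T$ so large that $m>e_T$. For $0\le j<m$, call $\{jS,\dots,jS+S-1\}$ the $j$-th window.

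1) Suppose that $\mathcal{M}_k^{t,T}$ occurs, and choose $u\in\mathcal{K}_{t,T}$ with $u_k\ne0$. Then $A^su\in\ker C_{t+s}$ for all $0\le s<T$. By the definition of $e_T$, the vector
\[
C_{t+s}\Pi_kA^su=C_{t+s,k}A_k^su_k
\]
is nonzero for at most $e_T$ of these $s$. Hence it vanishes throughout at least $m-e_T$ windows. If the $j$-th window is one of them, then
\[
O_k(\Gamma_{t+jS,S})\,A_k^{jS}u_k=0.
\]
Since $A_k$ is invertible, $A_k^{jS}u_k\ne0$. So at least $m-e_T$ of the events $\mathcal{N}_k^{t+jS,S}$, $0\le j<m$, occur.

2) These events concern disjoint time intervals. By repeated use of Lemma~\ref{lem:decouple}, any prescribed $m-e_T$ of them occur together with probability at most $(\zeta\pi_{k,S})^{m-e_T}$. There are at most $2^m$ ways to prescribe them, so
\[
\Prob\big(\mathcal{M}_k^{t,T}\big)\le2^m(\zeta\pi_{k,S})^{m-e_T}.
\]
As $m/T\to1/S$ and $e_T/T\to0$, we get
\[
\limsup_{T\to\infty}\Prob\big(\mathcal{M}_k^{t,T}\big)^{1/T}\le(2\zeta)^{1/S}\,\pi_{k,S}^{1/S}.
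\]
The upper limit of the right-hand side as $S\to\infty$ is $\Phi_k$.
\end{proof}

\subsubsection{Second step}

Suppose that~\eqref{eq:cond} holds. For $u\in\mathcal{K}_{t,T}$ we have $\|A^Tu\|^2=\sum_k\|A_k^Tu_k\|^2$, and the $k$-th term is zero unless $\mathcal{M}_k^{t,T}$ occurs. Hence
\[
\E(g_{t,T})\le\sum_{k=1}^K\|A_k^T\|^2\,\Prob\big(\mathcal{M}_k^{t,T}\big).
\]
A term with $\alpha_k=0$ vanishes for $T\ge n$, because $A_k$ is then nilpotent. By (B1), (F1) and Lemma~\ref{lem:rate}, the $T$-th root of any other term has upper limit at most $|\alpha_k|^2\Phi_k<1$. Thus $a_T\to0$, and we can fix $S\in\mathbb{N}$ with $\zeta a_S<1$.

Given $t$ and $P\ge0$, let $b_T=\E\|\Psi(P,\Gamma_{t,T})\|$, which is finite because $\mathcal{A}$ is. Applying Lemma~\ref{lem:bounds} to the last $S$ steps gives
\[
\|\Psi(P,\Gamma_{t,T+S})\|\le g_{t+T,S}\,\|\Psi(P,\Gamma_{t,T})\|+l_S.
\]
By Lemma~\ref{lem:decouple}, it follows that $b_{T+S}\le\zeta a_S\,b_T+l_S$. Iterating along each residue class modulo $S$, and using (F2), we obtain
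\[
\limsup_{T\to\infty}\big\|\E\,\Psi(P,\Gamma_{t,T})\big\|\le\limsup_{T\to\infty}b_T\le\frac{l_S}{1-\zeta a_S}.
\]
The last expression involves neither $t$ nor $P$. Hence $G<\infty$, and Theorem~\ref{thm:main} is proved. \qed

\section{Conclusion}\label{sec:conclusion}

We gave an elementary proof of the stability theorem of Marelli, Sui, Rohr and Fu. The blocks can be examined one at a time because cancellations between them occupy a vanishing fraction of the time, and, under Assumption~\ref{ass}, so small a fraction cannot change an exponential rate. The argument does not use their spectral hypothesis, and it shows that~\eqref{eq:cond} is exactly equivalent to $G<\infty$.

\end{document}
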